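\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\px}{\partial_x}
\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title[The NLS--KdV system with a single damping]{Stabilization and energy asymptotics for a model of short and long capillary-gravity waves with damping on the short wave only}
\author{Claude}
\date{Autonomous unpublished manuscript}
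\keywords{Schr\"odinger--KdV system, indirect stabilization, polynomial decay, normal forms, conservation laws}

\begin{abstract}
We study the nonlinear Schr\"odinger--Korteweg-de Vries system with linear derivative coupling on the periodic domain $\T$. A smooth, nonzero, possibly localized damping $a(x)^2$ acts on the Schr\"odinger equation, and the KdV equation is left undamped. For $L^2$ data of any size whose long wave has mean zero, we prove that the energy tends to zero, although no rate is valid for all data. If the initial long wave belongs to $H^s$, $0\le s\le1$, the energy is $O(t^{-s/2})$. For $0<s<1$ this rate holds if and only if the initial long wave belongs to $B^s_{2,\infty}$. In the same range, when its Fourier tail is asymptotic to a power, we find the exact leading term of the energy, which depends on the damping only through the mean of $a^2$. The proof combines a weak observability inequality with normal form corrections of the conservation laws of KdV.
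\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
This article concerns the long time behavior of the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
i\partial_tu+\px^2u=i\px v+\beta|u|^2u-ia(x)^2u, & (x,t)\in\T\times\R_+,\\
\partial_tv+\px^3v+\frac12\px(v^2)+\mu\px v=\operatorname{Re}(\px u), & (x,t)\in\T\times\R_+,\\
u(x,0)=u_0(x),\quad v(x,0)=v_0(x), & x\in\T,
\end{array}\right.
\end{equation}
where $\T=\R/2\pi\mathbb Z$ and $\beta,\mu\in\R$. The complex function $u$ is a short wave and the real function $v$ is a long wave. We give $\T$ total measure one and write $[f]$ for the mean of $f$. Throughout the paper,
\begin{equation}\label{hyp}
a\in C^\infty(\T;\R),\qquad \gamma:=[a^2]>0.
\end{equation}
The mean of $v$ is conserved, and subtracting it only changes $\mu$. We therefore take $v_0$ in the space $L^2_0(\T)$ of real functions of mean zero. The energy satisfies
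\begin{equation}\label{energy}
E(t):=\|u(t)\|_{L^2}^2+\|v(t)\|_{L^2}^2,\qquad \ddt E=-2\|au\|_{L^2}^2.
\end{equation}

Capistrano-Filho and Pampu \cite{CP} proved that $E$ decays exponentially, uniformly on bounded sets, when a second localized damping is added to the KdV equation. They point out in \cite[Section 6.1]{CP} that their method needs an input in each equation. The damping on the short wave cannot be dropped, because the wave trains $(u,v)=(ce^{-i\beta|c|^2t},0)$ are unaffected by a damping on $v$. The role of the other damping is less clear.

\medskip
\noindent\textbf{Stabilization problem:} \emph{Does an undamped long wave lose all its energy through the short wave? If so, what does the speed of this loss reveal about the initial state?}
\medskip

The coupling is very weak at high frequencies. A long wave of frequency $n$ excites a short wave of relative size $n^{-2}$, so it should lose energy at the rate $2\gamma n^{-4}$. The nonlinear terms thus have a time of order $n^4$ in which to move this energy to still higher frequencies. We show that they do not, and that the rate $2\gamma n^{-4}$ governs the nonlinear dynamics.

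\subsection{Known results}
\subsubsection{Damping in every equation} Large data exponential stabilization is due to Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{La} for nonlinear Schr\"odinger equations, and to Laurent, Rosier and Zhang \cite{LRZ} for periodic KdV, after the local result of \cite{RZ}. These works, like \cite{CP}, prove that a fixed fraction of the energy is dissipated in a fixed time. This is false for \eqref{sys}, by Corollary \ref{cor}(iii) below.

\subsubsection{Indirect and weak damping} Polynomial decay for linear systems in which only one component is damped is classical, see Alabau, Cannarsa and Komornik \cite{ACK}. Ayechi, Khenissi and Laurent \cite{AKL} treat semilinear wave systems in which one damping still gives exponential decay. Ha \cite{Ha} obtains optimal polynomial rates for an indirectly damped nonlinear wave system with small regular data. Closest in spirit to our problem is the work of Joly and Laurent \cite{JL}, who stabilize large solutions of semilinear wave equations whose linear semigroup does not decay uniformly. Their use of Duhamel's formula requires a nonlinearity which gains regularity, and a linear decay rate which is integrable for the regularity gained. In \eqref{sys} the nonlinearity loses a derivative, while an integrable rate would cost more than four. We know of no earlier stability result for \eqref{sys}, even for small data.

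\subsubsection{Perturbations of KdV} Killip and Vi\c{s}an \cite{KV} use the diagonal Green's function of the Lax operator as an unknown, and the associated conservation laws to control high frequencies. Both ideas are essential here. Shan \cite{Sh} applies these conservation laws to the forced KdV equation with direct damping. For equations describing the slow evolution of the KdV integrals under small perturbations, see the survey \cite{HK}. System \eqref{sys} has no small parameter.

\subsection{Main results}
We associate with the initial state the function
\[
\Theta(t)=\frac{\|u_0\|_{L^2}^2}{1+\sqrt t}+\sum_{n\ne0}\frac{n^2}{n^2+\sqrt t}\,|\hat v_0(n)|^2 ,
\]
which tends to zero as $t\to\infty$. The first result says that one damping is enough.

\begin{theorem}\label{thm1}
Assume \eqref{hyp}. For every $R>0$ there is $C=C(R,a,\beta,\mu)$ such that every solution of \eqref{sys} with $(u_0,v_0)\in L^2(\T)\times L^2_0(\T)$ and $E(0)\le R^2$ satisfies
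\[
E(t)\le C\,\Theta(t),\qquad t\ge0.
\]
In particular $E(t)\to0$. If moreover $v_0\in H^s(\T)$ with $0\le s\le1$, then
\[
E(t)\le C(1+t)^{-s/2}\big(\|u_0\|_{L^2}^2+\|v_0\|_{H^s}^2\big).
\]
\end{theorem}

The second result determines the energy up to an error which is negligible compared with this bound.

\begin{theorem}\label{thm2}
Assume \eqref{hyp}. For each fixed $(u_0,v_0)\in L^2(\T)\times L^2_0(\T)$,
\begin{equation}\label{law}
E(t)=\sum_{n\ne0}e^{-2\gamma t/n^4}\,|\hat v_0(n)|^2+o\big(\Theta(t)\big)\qquad\text{as }t\to\infty.
\end{equation}
\end{theorem}

The sum does not involve $u_0$, $\beta$, $\mu$, the phases of $\hat v_0(n)$, or the shape of $a$. For $v_0\in H^1$, formula \eqref{law} only says that $E(t)=o(t^{-1/2})$. For rougher data it shows that the regularity of $v_0$ can be read from the decay of the energy.

\begin{corollary}\label{cor}
Assume \eqref{hyp}, let $0<s<1$, and put $\mathsf m(r)=\sum_{|n|>r}|\hat v_0(n)|^2$.
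\begin{itemize}
\item[(i)] $E(t)=O(t^{-s/2})$ if and only if $\mathsf m(r)=O(r^{-2s})$, that is, $v_0\in B^s_{2,\infty}(\T)$.
\item[(ii)] If $\mathsf m(r)\sim c\,r^{-2s}$ as $r\to\infty$, with $c>0$, then
\[
E(t)\sim c\,\Gamma\Big(1+\frac s2\Big)\,(2\gamma t)^{-s/2}\qquad\text{as }t\to\infty.
\]
\item[(iii)] For every positive function $\varphi$ tending to zero at infinity, there are arbitrarily small data in $L^2(\T)\times L^2_0(\T)$ with $\limsup_{t\to\infty}E(t)/\varphi(t)=\infty$.
\end{itemize}
\end{corollary}

\subsection{Heuristic and outline of the manuscript}
The proof has three ingredients.
\begin{itemize}
\item A \emph{weak observability inequality}: the time integral of $D=\|u\|_{L^2}^2+\|v\|_{H^{-2}}^2$ over $[t,\infty)$ is at most $CE(t)$. Since KdV is ill-posed in $H^{-2}$, we work with a nonlinear substitute for $\px^{-2}v$.
\item A \emph{modified energy} for the part of $v$ above a frequency $\ka$. We start from an exact conservation law of KdV, so that only the coupling changes it, and remove the oscillatory effects of the coupling by normal forms in the sense of Shatah \cite{Sha}. The damping rate $2\gamma n^{-4}$ is what remains.
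\item An \emph{interpolation inequality}, which bounds the relative size of the main nonlinear error by $D/\sqrt E$. This function is integrable in time for data of any size.
\end{itemize}

Section \ref{s2} introduces the change of unknown and Section \ref{s3} constructs the modified energy. Theorem \ref{thm1} is proved in Section \ref{s4}, and Theorem \ref{thm2} and its corollary in Section \ref{s5}. Section \ref{s6} lists open issues. Appendices \ref{appA} and \ref{appB} contain the propagation estimates and the unique continuation properties. From \cite{CP} we use the Cauchy theory and one unique continuation result, recalled in Propositions \ref{wp} and \ref{ucp}.

\section{A change of unknown for the long wave}\label{s2}

\subsection{Definitions and notations}
We write $\|\cdot\|$ for the $L^2(\T)$ norm, $(f,g)=\operatorname{Re}[f\bar g]$, $\jb n=(1+n^2)^{1/2}$ and $\|f\|_W=\sum_n|\hat f(n)|\ge\|f\|_{L^\infty}$. Primes on functions of $x$ denote $x$-derivatives, and $\px^{-1}f$ is the primitive of $f-[f]$ with mean zero. Let
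\[
P=\partial_t-i\px^2,\qquad L=\partial_t+\px^3+\mu\px,\qquad \lambda_n=n^3-\mu n .
\]
On the $n$-th Fourier coefficient, $P$ and $L$ act as $\partial_t+in^2$ and $\partial_t-i\lambda_n$. We substitute $-6(u,v)$ for $(u,v)$ and rename $36\beta$ as $\beta$, which does not affect the theorems. With $b=a^2$ and $p=\operatorname{Re}u$, the system becomes
\begin{equation}\label{sys2}
Pu=v'-bu-i\beta|u|^2u,\qquad Lv=6vv'+p'.
\end{equation}

Fix $R>0$. Unless stated otherwise, $(u,v)$ is a nonzero smooth solution of \eqref{sys2} with $[v]=0$ and $E(0)\le R^2$. By \eqref{energy}, $0<E(t)\le R^2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $R,a,\beta,\mu$, but not on the solution, on time, or on the parameter $\ka\ge1$ below. In an identity between functions of $x$, $O(X)$ stands for a function with $L^2$ norm $\lesssim X$. We use the following functions of time:
\begin{gather*}
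\rho=\sqrt E,\qquad D=\|u\|^2+\|v\|_{H^{-2}}^2,\qquad \delta=\sqrt D,\qquad \nu=\|u\|_{L^3}^3,\\
S_\ka=\sum_{n\neq0}\frac{n^2|\hat v(n)|^2}{n^2+4\ka^2},\qquad D_\ka=\sum_{n\ne0}\frac{|\hat v(n)|^2}{n^2(n^2+4\ka^2)},\\
\sigma=\min(\delta,\ka^{-2}\rho),\qquad \eta=\rho\sigma+\ka^{-2}\delta .
\end{gather*}
Note that $\sigma\le\delta\le\rho\le R$. The quantity $S_\ka$ measures the energy of $v$ above the frequency $\ka$, and $2\gamma D_\ka$ is its expected rate of decrease.

\subsection{Overview of the estimates}
Let $X^{0,1/2}(I)$ and $Y^{0,1/2}(I)$ be the Bourgain spaces with weights $\jb{\tau+n^2}^{1/2}$ and $\jb{\tau-\lambda_n}^{1/2}$, restricted to a time interval $I$.

\begin{proposition}[{\cite[Theorem 3.1]{CP}}]\label{wp}
System \eqref{sys2} is globally well-posed in $L^2\times L^2_0$, and smooth data give smooth solutions. For $I=[0,T]$, the flow map is Lipschitz from bounded sets of $L^2\times L^2_0$ to $C(I;L^2\times L_0^2)$ and to $X^{0,1/2}(I)\times Y^{0,1/2}(I)$.
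\end{proposition}

In \cite{CP} this is stated with the second damping present. That term enters the proof only as a bounded dissipative perturbation, so it may be omitted. By Bourgain's embeddings $X^{0,3/8}\subset L^4$ and $Y^{0,1/3}\subset L^4$ \cite{Bo}, localization in time, and \eqref{energy}, every interval $I\subset\R_+$ with $|I|\le1$ satisfies
\begin{equation}\label{L4}
\|u\|_{L^4(\T\times I)}\lesssim|I|^{1/16},\qquad \|v\|_{L^4(\T\times I)}\lesssim1.
\end{equation}
We also use the standard inhomogeneous form of the $L^4$ estimate: if $Pw=f_1+f_2$, $|I|\le1$ and $t_*\in I$, then
\begin{equation}\label{str}
\|w\|_{L^\infty(I;L^2)}+\|w\|_{L^4(\T\times I)}\lesssim\|w(t_*)\|+\|f_1\|_{L^1(I;L^2)}+\|f_2\|_{L^{4/3}(\T\times I)}.
\end{equation}
Finally, let $A=4\ka^2-\px^2$. The Cauchy--Schwarz inequality gives, with absolute constants,
\begin{gather}
\ka^2\|f\|+\ka\|f\|_{H^1}+\|f\|_{H^2}+\ka^{3/2}\|f\|_W+\ka^{1/2}\|f'\|_W\lesssim\|Af\|,\label{A1}\\
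\|A^{-1}f\|\lesssim\ka^{-3/2}\|f\|_{L^1},\qquad \|f\|_{H^{-1}}\lesssim\|f\|_{L^1},\label{A2}\\
\|f\|_W\lesssim\|f\|^{3/4}\|f\|_{H^2}^{1/4},\quad \|f'\|\le\|f\|^{1/2}\|f\|_{H^2}^{1/2},\quad \|f'\|_W\lesssim\|f\|^{1/4}\|f\|_{H^2}^{3/4}.\label{GN}
\end{gather}

\subsection{Auxiliary estimates}
We define a real function $\theta$ by
\begin{equation}\label{miura}
v=\theta''+(\theta')^2+\ka^2(e^{-4\theta}-1).
\end{equation}
Equivalently,
\begin{equation}\label{fix}
A\theta=-v+N,\qquad N=(\theta')^2+\ka^2h(\theta),\qquad h(\theta)=e^{-4\theta}-1+4\theta .
\end{equation}
The function $e^{2\theta}/(2\ka)$ is the diagonal Green's function used in \cite{KV}, and \eqref{miura} is the classical map from the Calogero--Degasperis--Fokas equation \cite{CD,Fo} to KdV. We verify directly all that we need.

\begin{lemma}\label{ltheta}
There is $\ka_0=\ka_0(R)\ge1$ such that, for $\ka\ge\ka_0$ and $v\in L^2_0$ with $\|v\|\le R$, equation \eqref{miura} has a unique solution with $\|A\theta\|\le2R$. It depends smoothly on $v$, and
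\begin{gather}
\|A\theta\|\le2\|v\|,\qquad \|\theta+A^{-1}v\|\le\tfrac14\|\theta\|,\qquad \|N\|\lesssim\rho\|\theta\|_{H^1},\qquad\|N\|_{L^1}\lesssim\rho\sigma,\label{th1}\\
\|\theta\|\lesssim\sigma,\qquad \|\theta\|_{H^1}\lesssim\ka^{-1}S_\ka^{1/2},\qquad \|\theta\|_{H^{-2}}\lesssim\ka^{-2}\delta.\label{th2}
\end{gather}
\end{lemma}

\begin{proof}
In this proof $C$ is absolute, and $\ka_0$ is a large absolute multiple of $1+R$. On the ball $\|A\theta\|\le2R$, \eqref{A1} gives $\|\theta\|_W\le1$ and
\[
\|N(\theta_1)-N(\theta_2)\|\le C\ka^{-3/2}R\,\|A(\theta_1-\theta_2)\|.
\]
The contraction principle and the implicit function theorem give $\theta$, its smooth dependence on $v$, and $\|A\theta\|\le2\|v\|$. Next,
\[
\|N\|_{L^1}\le C(A\theta,\theta)\le C\|v\|\|\theta\|,\qquad
\|N\|\le\|\theta'\|_W\|\theta'\|+C\ka^2\|\theta\|\|\theta\|_W\le C\|v\|\|\theta\|_{H^1}.
\]
By \eqref{A1} and \eqref{A2}, $\|A^{-1}N\|\le\frac14\|\theta\|$ and $\|A^{-1}N\|_{H^1}\le\frac12\|\theta\|_{H^1}$. Hence $\|\theta\|\le\frac43\|A^{-1}v\|\lesssim\sigma$. Likewise $\|\theta\|_{H^1}\le2\|A^{-1}v\|_{H^1}\lesssim\ka^{-1}S_\ka^{1/2}$, because $[v]=0$. Finally, $\ka^2\|\theta\|_{H^{-2}}\lesssim\|v\|_{H^{-2}}+\|N\|_{L^1}\lesssim\delta$.
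\end{proof}

From now on $\ka\ge\ka_0$. We will use freely that $\ka^2\|\theta\|$, $\ka^{3/2}\|\theta\|_W$, $\ka^{1/2}\|\theta'\|_W$ and $\|\theta\|_{H^2}$ are all $\lesssim\rho$. Along a smooth solution, $\theta$ is smooth in $(x,t)$.

\begin{lemma}\label{leq}
If $\ka_0$ is large enough, then
\begin{equation}\label{eqth}
L\theta=F:=2(\theta')^3-\tfrac32\ka^2\px h(\theta)+\Phi,
\end{equation}
where
\begin{gather}
\|\Phi+A^{-1}p'\|\lesssim\ka^{-2}\big(\|\theta'\|_W+\ka\|\theta\|_W\big)\delta\lesssim\ka^{-2}\delta,\label{Phi}\\
\|(\theta')^3\|\lesssim\eta,\qquad \|F\|\lesssim\ka^{3/2}\eta,\qquad |\hat F(n)|\lesssim\jb n\eta .\label{Fb}
\end{gather}
\end{lemma}

\begin{proof}
Let $\cM f=f''+2\theta'f'-4\ka^2e^{-4\theta}f$ be the linearization of \eqref{miura}, so that $\cM\partial_t\theta=\partial_tv$ and $\cM\theta'=v'$. Put
\[
Z=v'-2(v-2\ka^2)\theta'=\theta'''-2(\theta')^3+\tfrac32\ka^2\px h(\theta).
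\]
Since $\cM(v\theta')=vv'+v''\theta'+2v'(\theta''+(\theta')^2)$, we find
\[
\cM Z=v'''-2vv'-4v'\big(\theta''+(\theta')^2+\ka^2e^{-4\theta}-\ka^2\big)=v'''-6vv'.
\]
Thus $\Phi:=\partial_t\theta+\mu\theta'+Z$ satisfies \eqref{eqth} and $\cM\Phi=p'$. The latter equation reads
\[
A\Phi+p'=2\theta'\Phi'-4\ka^2(e^{-4\theta}-1)\Phi .
\]
The right side has norm at most $C(\|\theta'\|_W+\ka\|\theta\|_W)\|A^{1/2}\Phi\|\le C\ka^{-1/2}R\|A^{1/2}\Phi\|$, with $C$ absolute. Applying $A^{-1/2}$ gives $\|A^{1/2}\Phi\|\le2\|u\|$ for $\ka_0$ large. Applying $A^{-1}$ then gives \eqref{Phi}. The bounds \eqref{Fb} follow from \eqref{Phi} and
\[
\|(\theta')^3\|\lesssim\|\theta\|\|\theta\|_{H^2}^2,\qquad
\ka^2\|\px h(\theta)\|\lesssim\ka^2\|\theta'\|_W\|\theta\|\lesssim\ka^{3/2}\rho\sigma,\qquad
\ka^2\|h(\theta)\|_{L^1}\lesssim\rho\sigma,
\]
the first of which comes from \eqref{GN}.
\end{proof}

The next functional is conserved by KdV, and its quadratic part is $S_\ka$.

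\begin{lemma}\label{lH}
Let $H_\ka=\|v\|^2+8\ka^4[e^{-2\theta}-1]$ and $\Lambda=v+2\ka^2(e^{2\theta}-1)$. Then
\[
\ddt H_\ka=-2(u,\Lambda'),\qquad |H_\ka-S_\ka|\lesssim\ka^{-1}E\,S_\ka^{1/2}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives $[e^{2\theta}\cM f]=-4\ka^2[e^{-2\theta}f]$ and $[e^{-2\theta}Z]=0$. Therefore
\[
\ddt[e^{-2\theta}]=-2[e^{-2\theta}\Phi]=\frac1{2\ka^2}[e^{2\theta}p'].
\]
Together with $\ddt\|v\|^2=2(v,p')$, this proves the identity. The same formula for $[e^{2\theta}\cM f]$ shows that the differential of $H_\ka$ on $L^2_0$ is $2(\Lambda,\cdot)$. That of $S_\ka$ is $2(v-4\ka^2A^{-1}v,\cdot)$, and
\[
\Lambda-(v-4\ka^2A^{-1}v)=2\ka^2(e^{2\theta}-1-2\theta)+4\ka^2A^{-1}N=O(\rho\|\theta\|_{H^1}).
\]
We integrate along the segment from $0$ to $v$ and use \eqref{th2}.
\end{proof}

The subscript $0$ on $A,\theta,N,F,\Lambda$, and later on $\Psi$, indicates that $\ka=\ka_0$. Our substitute for $-\px^{-2}v$ is
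\[
z=[\theta_0]-\theta_0 .
\]
By \eqref{fix}, \eqref{th1} and \eqref{Fb},
\begin{equation}\label{z}
A_0z=v-N_0+[N_0],\qquad \|z\|\asymp\|\theta_0\|\asymp\|v\|_{H^{-2}},\qquad \|Lz\|\lesssim\delta .
\end{equation}
We also set $\ell=\|u\|_{H^{-1}}+\|z\|_{H^{-1}}\lesssim\delta$.

\section{A modified energy for the high frequencies}\label{s3}

\subsection{Normal forms}
To extract a time derivative from $(u,\Lambda')$, we solve $P\Psi=\Lambda'$ approximately. For integers $n_1,n_2$ write $n=n_1+n_2$, $n_*=\max(|n_1|,|n_2|)$ and
\[
\Delta(n_1,n_2)=n_1^2-n_1n_2+n_2^2+n-\mu,\qquad\text{so that}\quad\lambda_{n_1}+\lambda_{n_2}+n^2=n\Delta .
\]
Fix $n_0=n_0(\mu)\ge1$ such that $\Delta\ge n_*^2/2$ whenever $n_*\ge n_0$. Let $K$ be the Fourier multiplier
\[
K(n)=\frac{n^2}{n^2+n-\mu}\quad\text{for }|n|\ge n_0,\qquad K(n)=1\quad\text{for }|n|<n_0 .
\]
Let $B=B_1+B_2$, where $\widehat{B_j(f,g)}(n)=\sum_{n_1+n_2=n}\mathfrak b_j(n_1,n_2)\hat f(n_1)\hat g(n_2)$ and
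\[
\mathfrak b_1=-\frac{n_1n_2}{\Delta}\mathbf 1_{n_*\ge n_0},\qquad
\mathfrak b_2=\frac{12\ka^2(1-K(n))}{\Delta}\mathbf 1_{n_*\ge n_0}.
\]
We have $|1-K(n)|\lesssim\jb n^{-1}$, $|\mathfrak b_1|\lesssim1$ and $|\mathfrak b_2|\lesssim\ka^2\jb n^{-1}\jb{n_*}^{-2}$. By the Young and Cauchy--Schwarz inequalities,
\begin{equation}\label{B1}
\|B_1(f,g)\|\lesssim\|f\|_W\|g\|,\qquad\|B_2(f,g)\|\lesssim\ka^2\|f\|\|g\|_{H^{-2}}.
\end{equation}
Also $\jb n|\mathfrak b_1|\lesssim|n_1|+|n_2|$ and $\jb n|\mathfrak b_2|\lesssim\ka^2\jb{n_1}^{-1}\jb{n_2}^{-1}$. With \eqref{GN} this gives, for $j=1,2$,
\begin{equation}\label{B2}
\|B_j(\theta,\theta)\|_W+\|\px B_j(\theta,\theta)\|_W\lesssim\|\theta\|_W\|\theta'\|_W+\ka^2\|\theta\|^2\lesssim\rho\|\theta\|.
\end{equation}
Define
\[
\Psi=-K\theta+B(\theta,\theta).
\]
Then $\|\Psi\|\lesssim\|\theta\|$ and $\|\Psi\|_W\lesssim\|\theta\|_W$.

\begin{lemma}\label{lPsi}
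We have $P\Psi=\Lambda'+A^{-1}p'+O(\eta)$.
\end{lemma}

\begin{proof}
By \eqref{miura}, $\Lambda=\theta''+(\theta')^2+\ka^2(e^{-4\theta}+2e^{2\theta}-3)$. Both $e^{-4\theta}+2e^{2\theta}-3$ and $\frac32h(\theta)$ equal $12\theta^2$ up to terms of order three, and $\ka^2\|\theta^2\theta'\|\le\ka^2\|\theta\|_W\|\theta'\|_W\|\theta\|\lesssim\eta$. Hence, by Lemma \ref{leq},
\begin{align*}
\Lambda'&=\theta'''+\px(\theta')^2+12\ka^2\px(\theta^2)+O(\eta),\\
F&=-12\ka^2\px(\theta^2)-A^{-1}p'+O(\eta).
\end{align*}
For $|n|\ge n_0$ we have $K(n)(\lambda_n+n^2)=n^3$. The other modes of $\theta$ are $O(\ka^{-2}\delta)$ by \eqref{th2}, and so is $(K-1)A^{-1}p'$. It follows that
\[
P(-K\theta)=\theta'''-KF+O(\eta)=\theta'''+12\ka^2K\px(\theta^2)+A^{-1}p'+O(\eta).
\]
Next, $PB(\theta,\theta)-2B(\theta,F)$ is the quadratic expression in $\theta$ with symbol $in\Delta(\mathfrak b_1+\mathfrak b_2)$. Adding the finitely many pairs with $n_*<n_0$ costs $O(\ka^2\|\theta\|^2)=O(\eta)$. Moreover $\|B(\theta,F)\|\lesssim\rho\eta$ by \eqref{B1} and \eqref{Fb}. Thus
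\[
PB(\theta,\theta)=\px(\theta')^2+12\ka^2(1-K)\px(\theta^2)+O(\eta).
\]
The sum of the last two displays is the assertion.
\end{proof}

Differentiating $(u,\Psi)$ in time also produces the term $(v',\Psi)$, which needs a further correction.

\begin{lemma}\label{lcubic}
There is a smooth function $\mathcal C(t)$ with $|\mathcal C|\lesssim\ka^{-2}E$ such that
\[
(v',\Psi)=\ddt\mathcal C+O(\delta\eta).
\]
\end{lemma}

\begin{proof}
Since $v$, $\theta$ and all the symbols are real, only the even parts of the symbols contribute to $(v',\Psi)$. We mark these parts by a superscript $e$, and use $v'=-A\theta'+N'$.

First, $|K^e(n)-1|\lesssim\jb n^{-2}$ and $(A\theta',(K^e-1)\theta)=0$. Hence
\[
|(v',(K^e-1)\theta)|\le\|N\|_{L^1}\|(K^e-1)\theta'\|_W\lesssim\rho\sigma^2\le\delta\eta .
\]
Also $-(v',\theta)=[v\theta']=[(\theta')^3]$ by \eqref{miura}.

Second, $\Delta(n_1,n_2)-\Delta(-n_1,-n_2)=2n$, so that
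\[
|\mathfrak b_2^e|\lesssim\ka^2\big(|1-K^e(n)|\jb{n_*}^{-2}+\jb{n_*}^{-4}\big)\lesssim\ka^2\jb n^{-2}\jb{n_*}^{-2}.
\]
As in \eqref{B1}, and by \eqref{th2}, $|(v',B_2^e(\theta,\theta))|\lesssim\rho\ka^2\|\theta\|\|\theta\|_{H^{-2}}\lesssim\delta\eta$. Third, \eqref{B2} gives $|(N',B_1^e(\theta,\theta))|\lesssim\rho^2\sigma^2\lesssim\delta\eta$.

Let $c(n_1,n_2)$ be the even part of $\Delta^{-1}\mathbf 1_{n_*\ge n_0}$, and let $\mathfrak c=(n_3^2+4\ka^2)c(n_1,n_2)-1$. With sums taken over $n_1+n_2+n_3=0$, the remaining terms are
\begin{equation}\label{cub}
[(\theta')^3]-(A\theta',B_1^e(\theta,\theta))=\sum in_1n_2n_3\,\mathfrak c\;\hat\theta(n_1)\hat\theta(n_2)\hat\theta(n_3).
\end{equation}
Put $\mathcal C=\frac13\sum\mathfrak c\,\hat\theta(n_1)\hat\theta(n_2)\hat\theta(n_3)$. Since $\lambda_{n_1}+\lambda_{n_2}+\lambda_{n_3}=3n_1n_2n_3$, the derivative of $\mathcal C$ is \eqref{cub} plus three sums in which one factor $\theta$ is replaced by $F$. We have $|\mathfrak c|\lesssim1+\ka^2(\max_j\jb{n_j})^{-2}$. A sum with one factor $f$, in any position, is therefore bounded by a constant times
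\[
\|\theta\|_W\|\theta\|\|f\|+\ka^2\sup_n\frac{|\hat f(n)|}{\jb n}\sum_{k,m}\frac{|\hat\theta(k)||\hat\theta(m)|}{\jb k+\jb m}.
\]
The double sum is $\lesssim\|\theta\|^2$ by Hilbert's inequality. For $f=F$ the bound is $\lesssim\rho\sigma\eta\lesssim\delta\eta$, by \eqref{Fb}. For $f=\theta$ it gives $|\mathcal C|\lesssim\rho\sigma^2\lesssim\ka^{-2}E$.
\end{proof}

\subsection{The modified energy}

\begin{proposition}\label{flux}
For every $\ka\ge\ka_0$ there is a smooth function $\widetilde H_\ka(t)$ such that
\begin{align}
|\widetilde H_\ka-S_\ka|&\lesssim\ka^{-1}E\,S_\ka^{1/2}+\ka^{-2}E,\label{f1}\\
\Big|\ddt\widetilde H_\ka+2\gamma D_\ka\Big|&\lesssim\ka^{-1}\delta D_\ka^{1/2}+\ka^{-1}\nu S_\ka^{1/2}+\ka^{-2}(D+\nu)+\rho\delta\sigma.\label{f2}
\end{align}
Moreover,
\begin{equation}\label{key}
\rho\delta\sigma\lesssim\frac D\rho\,S_\ka+\ka^{-2}D .
\end{equation}
\end{proposition}

\begin{proof}
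We have $(u,A^{-1}p')=(p,A^{-1}p')=0$ and $\ddt(u,\Psi)=(Pu,\Psi)+(u,P\Psi)$. Lemmas \ref{lH}, \ref{lPsi} and \ref{lcubic}, with $\|\Psi\|_W\lesssim\ka^{-1}S_\ka^{1/2}$, give
\begin{equation}\label{f3}
\ddt\Big(\tfrac12H_\ka+(u,\Psi)-\mathcal C\Big)=-(bu,\Psi)+O\big(\delta\eta+\ka^{-1}\nu S_\ka^{1/2}\big).
\end{equation}
Let $y=A^{-1}A_0z$. By \eqref{A2} and \eqref{th1},
\[
\|A^{-1}N\|\lesssim\rho\sigma,\qquad \|A^{-1}N_0\|\lesssim\min\big(\|N_0\|_{L^1},\ka^{-2}\|N_0\|\big)\lesssim\rho\sigma .
\]
Thus both $y$ and $-\theta$ equal $A^{-1}v+O(\rho\sigma)$, and $\Psi=Ky+O(\rho\sigma)$. Using also \eqref{z}, we obtain
\[
\|y\|\lesssim\sigma,\qquad \|\Psi-y\|+\|y\|_{H^{-1}}\lesssim\ka^{-1}D_\ka^{1/2}+\rho\sigma,\qquad\|Ly\|_{H^{-2}}\lesssim\ka^{-2}\delta .
\]
Lemma \ref{aver} now provides a function $\mathcal A(y)=O(\delta\sigma)$ with
\[
(bu,\Psi)=\gamma(z,y)+\ddt\mathcal A(y)+O\big(\ka^{-1}\delta D_\ka^{1/2}+\delta\eta+\ka^{-2}\nu\big).
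\]
Since $z=A_0^{-1}v+O(\rho\delta)$,
\[
(z,y)=(A_0^{-1}v,A^{-1}v)+O(\rho\delta\sigma)=D_\ka+O(\delta\eta).
\]
Set $\widetilde H_\ka=H_\ka+2(u,\Psi)-2\mathcal C+2\mathcal A(y)$. Then \eqref{f2} follows from \eqref{f3}, because $\delta\eta=\rho\delta\sigma+\ka^{-2}D$. Estimate \eqref{f1} follows from Lemmas \ref{lH} and \ref{lcubic} and from $\delta\sigma\le\ka^{-2}E$.

To prove \eqref{key}, observe that one of the three quantities
\[
\|u\|^2,\qquad\sum_{|n|>\ka}|\hat v(n)|^2,\qquad\sum_{0<|n|\le\ka}|\hat v(n)|^2
\]
is at least $E/3$. In the first case $\rho\lesssim\delta$, and $\rho\delta\sigma\le\ka^{-2}\rho^2\delta\lesssim\ka^{-2}D$. In the second case $\rho^2\lesssim S_\ka$, and $\rho\delta\sigma\le\rho D\lesssim DS_\ka/\rho$. In the third case H\"older's inequality gives $\rho^2\lesssim D^{1/3}(\ka^2S_\ka)^{2/3}$. Hence $\ka^{-2}\rho^3\lesssim\delta S_\ka$, and $\rho\delta\sigma\le\ka^{-2}\rho^2\delta\lesssim DS_\ka/\rho$.
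\end{proof}

\section{Stabilization result}\label{s4}

\subsection{Proof of Theorem \ref{thm1}}
The errors in Proposition \ref{flux} are controlled by the following \emph{weak observability inequality}, which is proved in the next subsection:
\begin{equation}\label{obs}
\int_{t_1}^\infty(D+\nu)\,dt\lesssim E(t_1),\qquad t_1\ge0 .
\end{equation}

\begin{proposition}\label{tail}
Let $(u_0,v_0)\in L^2\times L^2_0$ with $E(0)\le R^2$, let $\ka\ge\ka_0$, and put $\Sigma_\ka=S_\ka(0)+\ka^{-2}E(0)$. For $0\le t_1\le t$,
\begin{align}
S_\ka(t)+\int_0^tD_\ka&\lesssim\Sigma_\ka,\label{t1}\\
\Big|S_\ka(t)-S_\ka(t_1)+2\gamma\int_{t_1}^tD_\ka\Big|&\lesssim\rho(t_1)\,(\Sigma_\ka+\ka^{-2}),\label{t2}\\
|S_\ka(t_1)-S_\ka(0)|&\lesssim(1+t_1)\big(\ka^{-2}+\ka^{-1}\Sigma_\ka^{1/2}\big).\label{t3}
\end{align}
In addition, $\int_{t_1}^\infty D\lesssim E(t_1)$.
\end{proposition}

\begin{proof}
By Proposition \ref{wp} we may assume that the solution is smooth and nonzero. Let $J(t)=\int_t^\infty D$. By \eqref{obs} we have $J\lesssim\rho^2$, and so
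\begin{equation}\label{int}
\int_{t_1}^\infty\frac D\rho\,dt\lesssim\int_{t_1}^\infty\frac{-dJ}{\sqrt J}\lesssim\rho(t_1).
\end{equation}
Integrate \eqref{f2} over $[0,t]$ and use \eqref{f1}, \eqref{key}, \eqref{obs} and Young's inequality. This gives
\[
S_\ka(t)+\int_0^tD_\ka\lesssim\Sigma_\ka+\int_0^t\Big(\frac D\rho+\nu\Big)S_\ka ,
\]
and Gronwall's lemma yields \eqref{t1}. Now integrate \eqref{f2} over $[t_1,t]$ and insert \eqref{t1}. By \eqref{obs}, \eqref{int} and the Cauchy--Schwarz inequality, the total error is $\lesssim\rho(t_1)(\ka^{-1}\Sigma_\ka^{1/2}+\ka^{-2}+\Sigma_\ka)$. This is \eqref{t2}. For \eqref{t3}, integrate over $[0,t_1]$ and use instead the crude bounds $D_\ka\lesssim\ka^{-2}$ and $\sigma\lesssim\ka^{-2}$.
\end{proof}

We can now prove the theorem. Splitting the frequencies at $2\ka$ gives $E\le2S_\ka+C\ka^4D$. We average this over $[t/2,t]$. Since $E$ is nonincreasing, Proposition \ref{tail} gives
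\[
E(t)\le C_1\Sigma_\ka+C_1\frac{\ka^4}{t}E(t/2).
\]
For $t\ge2C_1\ka_0^4$ choose $\ka^4=t/(2C_1)$. Since
\begin{equation}\label{Th}
\Theta(t)\ge\frac{E(0)}{1+\sqrt t},\qquad\Theta(t/2)\le\sqrt2\,\Theta(t),
\end{equation}
we have $\Sigma_\ka\lesssim\Theta(t)$, and therefore
\[
\frac{E(t)}{\Theta(t)}\le C+\frac1{\sqrt2}\,\frac{E(t/2)}{\Theta(t/2)}.
\]
For $t\le2C_1\ka_0^4$ the ratio $E/\Theta$ is bounded, again by \eqref{Th}. Iteration gives $E\lesssim\Theta$ on $\R_+$. The $H^s$ estimate follows from $\xi/(1+\xi)\le\xi^s$, valid for $\xi>0$ and $0\le s\le1$. \qed

\subsection{Proof of the observability inequality}
We first subtract from $u$ the part which is driven by $v$. Let $K_1$ be the multiplier $(n^2+n-\mu)^{-1}\mathbf 1_{|n|\ge n_0}$, and set
\[
\Xi=\Psi_0-4\ka_0^2K_1\theta_0,\qquad w=u-\Xi .
\]
We have $PK_1\theta_0=\theta_0'+O(\delta)$ and $\Lambda_0'=v'+4\ka_0^2\theta_0'+O(\delta)$. Lemma \ref{lPsi} thus gives $P\Xi=v'+O(\delta)$, so that
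\begin{equation}\label{w}
Pw=-i\beta|u|^2u+O(\delta).
\end{equation}
By \eqref{GN}, \eqref{z} and \eqref{B2},
\begin{equation}\label{Xi}
\|\Xi\|\lesssim\|z\|,\qquad\|\Xi\|_W\lesssim\delta^{3/4},\qquad\|\Xi\|_{H^1}\lesssim1,\qquad\delta\asymp\|w\|+\|z\|.
\end{equation}

\begin{lemma}\label{local}
If $I\subset\R_+$ is an interval of length one and $t_*\in I$, then
\[
\sup_I\delta\lesssim\delta(t_*),\qquad\int_I\nu^2\,dt\lesssim\delta(t_*)^5 .
\]
In particular, $\int_I(\nu+\nu^2)\lesssim\int_ID$.
\end{lemma}

\begin{proof}
Let first $I$ be a short interval containing $t_*$. Pointwise, $|u|^3\le2|u|^2|w|+8|\Xi|^3$, and $\|\Xi\|_W^3\lesssim\delta$. We apply \eqref{str} to \eqref{w} and use \eqref{L4}. For $z$ we use $\|Lz\|\lesssim\delta$. The quantity $Q=\sup_I\delta+\|w\|_{L^4(\T\times I)}$ then satisfies
\[
Q\lesssim\delta(t_*)+(|I|+|I|^{1/8})\,Q .
\]
So $Q\lesssim\delta(t_*)$ if $|I|$ is small, and by iteration also if $|I|=1$. By \eqref{Xi}, $\|u\|_{L^4(\T\times I)}\lesssim\delta(t_*)^{3/4}$. It remains to use $\nu\le\|u\|\|u\|_{L^4}^2$.
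\end{proof}

The lower order quantity $\ell$ is treated by the compactness--uniqueness method, as in \cite{La,LRZ,CP}.

\begin{lemma}\label{comp}
For every $\eps>0$ there is $m=m(\eps,R,a,\beta,\mu)\in\mathbb N$ such that
\[
\ell(t)^2\le\eps D(t)+m\int_t^{t+m}\|au\|^2,\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Otherwise, after translations in time, there are smooth solutions $(u_j,v_j)$ of energy at most $R^2$ with
\begin{equation}\label{contra}
\ell_j(0)^2>\eps d_j^2+j\int_0^j\|au_j\|^2,\qquad d_j:=\delta_j(0)>0 .
\end{equation}
Since $\ell\lesssim\delta$, we have $au_j/d_j\to0$ in $L^2_{loc}(\R_+;L^2)$. We extract subsequences without further mention, and assume that $d_j\to d$. We will use the identity
\begin{equation}\label{sq}
3\px(f')^2=L(f^2)-2fLf .
\end{equation}
By mollification in $x$, it holds in distributions whenever $f\in L^\infty_tH^1_x$ and $Lf\in L^2_{t,x}$.

\smallskip\noindent(i) $d>0$. We work on $I=[0,1]$. The functions $u_j,v_j,w_j$ are bounded in $L^\infty(I;L^2)$, and their time derivatives are bounded in $L^2(I;H^{-3})$. So they converge in $C(I;H^{-1})$ to limits $u,v,w$. By Proposition \ref{wp}, $(u,v)\in X^{0,1/2}(I)\times Y^{0,1/2}(I)$.

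The functions $\Xi_j=u_j-w_j$ are bounded in $H^1$, so they converge in $C(I;L^2)$. Consequently $aw_j$ converges in $L^2(\T\times I)$. By \eqref{w} and Lemma \ref{local}, $Pw_j$ is bounded in $L^1(\T\times I)$. Lemma \ref{mor}, applied to $w_j-w_k$, shows that $w_j$ converges in $L^2(\T\times I)$. The same is then true of $u_j$, and \eqref{L4} gives $|u_j|^2u_j\to|u|^2u$ in $L^1(\T\times I)$.

The primitives $V_j=\px^{-1}v_j$ converge uniformly to $V=\px^{-1}v$. By \eqref{L4}, the functions $LV_j=3v_j^2+p_j-[3v_j^2+p_j]$ are bounded in $L^2(\T\times I)$, so they converge weakly to $LV$. Identity \eqref{sq}, applied to $V_j$ and to $V$, shows that $\px(v_j^2)\to\px(v^2)$ in distributions.

Thus $au=0$, and $(u,v)$ solves the undamped system. Let $\omega$ be an open interval on which $a\ne0$. On $\omega\times(0,1)$ we have $u=0$. There the first equation gives $v'=0$, and the second then gives $\partial_tv=0$. Proposition \ref{ucp} and $[v]=0$ imply $u(0)=v(0)=0$. By \eqref{z} we get $\ell_j(0)\to0$, which contradicts \eqref{contra}.

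\smallskip\noindent(ii) $d=0$. By Lemma \ref{local}, on each bounded time interval $\delta_j=O(d_j)$ and $\|\nu_j\|_{L^2_t}=O(d_j^{5/2})$. As above, $(u_j,z_j)/d_j$ converges in $H^{-1}$, locally uniformly in time, to a limit $(u,z)$. We have $au=0$ and $[z]=0$, and $(u,z)(0)\ne0$ by \eqref{contra}.

By \eqref{GN}, $\|\theta_0\|_W+\|\theta_0'\|_W\lesssim\delta^{1/4}$ and $\|\theta_0'\|^2\lesssim\delta$. Hence \eqref{eqth} and \eqref{Phi} give
\[
\|F_0+A_0^{-1}p'\|_{L^1}\lesssim\delta^{5/4}
\]
for every solution. The limit therefore satisfies $Lz=A_0^{-1}\operatorname{Re}u'$. Next, by \eqref{z} and \eqref{sq}, every solution satisfies
\[
v'-A_0z'=N_0'=\tfrac13L(\theta_0^2)-\tfrac23\theta_0F_0+\ka_0^2\px h(\theta_0),
\]
where $\theta_0^2$, $\theta_0F_0$ and $h(\theta_0)$ have $L^1$ norm $\lesssim\delta^2$. So $v_j'/d_j\to A_0z'$ in distributions. With $v=A_0z$, the limit solves $Pu=v'$ and $Lv=\operatorname{Re}u'$. It vanishes by Proposition \ref{ucl}, a contradiction.
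\end{proof}

We now prove \eqref{obs}. Let $I=[t_1,t_1+k]$ with $k\in\mathbb N$, and let $\mathbf d,\mathbf l,\mathbf z$ be the $L^2(I)$ norms of $\delta$, $\ell$, $\|z\|$. By Lemma \ref{local} and \eqref{energy},
\[
\|\nu\|_{L^2(I)}\lesssim\mathbf d,\qquad\int_{t_1}^\infty\|au\|^2\le E(t_1).
\]
Lemma \ref{aver} with $y=z$ gives $\mathbf z^2\lesssim\rho(t_1)\mathbf z+E(t_1)+\mathbf d\,\mathbf l$, and hence
\[
\mathbf z^2\lesssim E(t_1)+\mathbf d\,\mathbf l .
\]
By \eqref{w} and \eqref{Xi} we have $\|Pw\|_{L^1}\lesssim\delta+\nu$, $\|aw\|\lesssim\|au\|+\|z\|$ and $\|w\|_{H^{-1}}\lesssim\ell+\|z\|$. So Lemma \ref{mor} gives
\[
\mathbf d^2\lesssim E(t_1)+\mathbf z^2+\mathbf d^{3/2}(\mathbf l+\mathbf z)^{1/2}.
\]
These two estimates and Young's inequality imply $\mathbf d^2\lesssim E(t_1)+\mathbf l^2$. On the other hand, Lemma \ref{comp} gives $\mathbf l^2\le\eps\mathbf d^2+m^2E(t_1)$. Taking $\eps$ small, we get $\mathbf d^2\lesssim E(t_1)$ uniformly in $k$. The bound on $\int\nu$ follows from Lemma \ref{local}. \qed

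\section{Asymptotic behavior of the energy}\label{s5}

In this section the datum is a fixed nonzero element of $L^2\times L^2_0$, and constants may depend on it. We denote the sum in \eqref{law} by $\cE(t)$.

\subsection{Proof of Theorem \ref{thm2}}
We regard \eqref{t2} as a weak form of the equation $\partial_t|\hat v(n)|^2=-2\gamma n^{-4}|\hat v(n)|^2$, and test it against a solution of the adjoint equation. Let $T$ be large, let $\xi_n=n^2/\sqrt T$, and put
\[
\cS[f](t)=\sum_{n\ne0}f(\xi_n)|\hat v(n,t)|^2,\qquad f_j(\xi)=\frac\xi{\xi+j}\quad(1\le j\le2).
\]
If $4\ka^2=j\sqrt T$, then $S_\ka=\cS[f_j]$ and $D_\ka=T^{-1}\cS[f_j/\xi^2]$. Also $\Sigma_\ka+\ka^{-2}\le C\Theta(T)$, by \eqref{Th}.

Let $\mathcal B$ be the space of functions $f$ such that $f/f_1$ extends continuously to $[0,\infty]$, with norm $\sup|f/f_1|$. The $f_j$, $j\in[1,2]$, span a dense subspace of $\mathcal B$. Indeed, $f_j/f_1=1-(j-1)/(\xi+j)$. The closed span of these quotients thus contains $1$ and, by differentiation in $j$, all powers of $(\xi+2)^{-1}$, so that Weierstrass' theorem applies. By \eqref{t1},
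\begin{equation}\label{cont}
\sup_{t\ge0}|\cS[f](t)|+\frac1T\int_0^\infty|\cS[f/\xi^2](t)|\,dt\le C\|f\|_{\mathcal B}\,\Theta(T).
\end{equation}
The functions $g_s(\xi)=e^{-2\gamma s/\xi^2}$, $s>0$, form a $C^1$ curve in $\mathcal B$, and $\cS[g_s](0)=\cE(sT)$. In particular,
\begin{equation}\label{lip}
|\cE(t)-\cE(\tilde t)|\le C\,\frac{|t-\tilde t|}T\,\Theta(T),\qquad t,\tilde t\in[T/4,3T].
\end{equation}
Fix $\alpha\in(0,1)$.

\smallskip\noindent\textbf{Step 1: a bounded initial time interval is negligible.} We claim that, for fixed $t_1$,
\begin{equation}\label{step1}
\sup_{\alpha\le s\le3}\big|\cS[g_s](t_1)-\cS[g_s](0)\big|=o(\Theta(T))\qquad\text{as }T\to\infty.
\end{equation}
If $v_0\notin H^1$, then $\sqrt T\,\Theta(T)\to\infty$, and \eqref{t3} gives $\cS[f_j](t_1)-\cS[f_j](0)=o(\Theta(T))$. By \eqref{cont} and density, the same holds uniformly on compact subsets of $\mathcal B$. If $v_0\in H^1$, we multiply \eqref{t1} by $\ka^2$ and let $\ka\to\infty$ to see that $v(t_1)\in H^1$. For $t\in\{0,t_1\}$ and $s\ge\alpha$, dominated convergence then gives
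\[
0\le\cS[g_s](t)\le T^{-1/2}\sum_{n\neq0}\frac{g_\alpha(\xi_n)}{\xi_n}\,n^2|\hat v(n,t)|^2=o(T^{-1/2}).
\]
In view of \eqref{Th}, this proves \eqref{step1}.

\smallskip\noindent\textbf{Step 2: the high frequencies.} We claim that
\begin{equation}\label{step2}
\sup_{T/2\le t_*\le2T}\big|\cS[g_\alpha](t_*)-\cE(t_*+\alpha T)\big|=o(\Theta(T)).
\end{equation}
Let $\eps>0$. By density there is a finite sum $\tilde g_s=\sum_kc_k(s)f_{j_k}$, with $c_k\in C^1$, which is within $\eps$ of $g_s$ in $C^1([\alpha,3];\mathcal B)$. It does not depend on $T$. Fix $t_1$, take $T>4t_1$, and put
\[
r_k(t)=\cS[f_{j_k}](t)-\cS[f_{j_k}](t_1)+\frac{2\gamma}T\int_{t_1}^t\cS[f_{j_k}/\xi^2].
\]
By \eqref{t2}, $|r_k(t)|\le C\rho(t_1)\Theta(T)$ for $t\ge t_1$. With $s=s(t)=\alpha+(t_*-t)/T$, integration by parts gives
\begin{align*}
\cS[\tilde g_\alpha](t_*)-\cS[\tilde g_{s(t_1)}](t_1)={}&-\frac1T\int_{t_1}^{t_*}\cS\big[\partial_s\tilde g_s+2\gamma\tilde g_s/\xi^2\big](t)\,dt\\
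&+\sum_k\Big(c_k(\alpha)r_k(t_*)+\frac1T\int_{t_1}^{t_*}(\partial_sc_k)(s)\,r_k(t)\,dt\Big).
\end{align*}
Since $\partial_sg_s+2\gamma g_s/\xi^2=0$, \eqref{cont} bounds the first term on the right by $C\eps\Theta(T)$. Hence
\[
\big|\cS[g_\alpha](t_*)-\cS[g_{s(t_1)}](t_1)\big|\le\big(C\eps+C_{\eps,\alpha}\,\rho(t_1)\big)\Theta(T).
\]
By \eqref{step1} and \eqref{lip}, $\cS[g_{s(t_1)}](t_1)=\cE(t_*+\alpha T)+o(\Theta(T))$, uniformly in $t_*$. We divide by $\Theta(T)$ and let $T\to\infty$, then $t_1\to\infty$, then $\eps\to0$. As $\rho(t_1)\to0$ by Theorem \ref{thm1}, this proves \eqref{step2}.

\smallskip\noindent\textbf{Step 3: the short wave and the low frequencies.} Let $0<\tau<1/2$ and take $\alpha=\tau^2$. We have $\int_{T/2}^\infty D\le CE(T/2)\le C\Theta(T)$. So there are $t_-\in[(1-\tau)T,T]$ and $t_+\in[T,(1+\tau)T]$ with $D(t_\pm)\le C\Theta(T)/(\tau T)$. Since $1-g_\alpha(\xi_n)\le2\gamma\alpha Tn^{-4}$,
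\[
0\le E(t_\pm)-\cS[g_\alpha](t_\pm)\le C(1+\alpha T)D(t_\pm)\le C\Big(\frac1{\tau T}+\tau\Big)\Theta(T).
\]
With \eqref{step2} and \eqref{lip}, this gives $|E(t_\pm)-\cE(T)|\le C\tau\Theta(T)+o(\Theta(T))$, where $C$ does not depend on $\tau$. Finally $E(t_+)\le E(T)\le E(t_-)$, and $\tau$ is arbitrary. \qed

\subsection{Proof of Corollary \ref{cor}}
(i) Let $M(r)=1+\int_0^r\tilde r\,\mathsf m(\tilde r)\,d\tilde r$. Since $\sum_n\min(n^2,r^2)|\hat v_0(n)|^2=2(M(r)-1)$, we have $\Theta(r^4)\le Cr^{-2}M(r)$. If $\mathsf m(r)=O(r^{-2s})$, then $\Theta(t)=O(t^{-s/2})$ and Theorem \ref{thm1} applies. Conversely, assume that $E(t)=O(t^{-s/2})$. By Theorem \ref{thm2}, for large $r$,
\begin{equation}\label{conv}
\mathsf m(r)\le e^{2\gamma}\cE(r^4)\le Cr^{-2s}+(1-s)r^{-2}M(r).
\end{equation}
Hence $\frac d{dr}(r^{s-1}M)\le Cr^{-s}$ almost everywhere for large $r$, and $M(r)=O(r^{2-2s})$. Inserting this in \eqref{conv} gives $\mathsf m(r)=O(r^{-2s})$.

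(ii) By the proof of (i), the error in \eqref{law} is $o(t^{-s/2})$. By Fubini's theorem and dominated convergence,
\[
\cE(t)=\int_0^\infty e^{-\tau}\,\mathsf m\big((2\gamma t/\tau)^{1/4}\big)\,d\tau\sim c\,(2\gamma t)^{-s/2}\int_0^\infty e^{-\tau}\tau^{s/2}\,d\tau .
\]

(iii) Choose positive integers $n_k$ with $n_{k+1}\ge4n_k$ and $\varphi(n_k^4)\le8^{-k}$. Take $u_0=0$ and $v_0=\eps\sum_{k\ge1}2^{-k}\cos(n_kx)$, with any $\eps>0$. At $t_k=n_k^4$ we have $\Theta(t_k)\le C4^{-k}$ and $\cE(t_k)\ge C^{-1}4^{-k}$. By Theorem \ref{thm2}, $E(t_k)/\varphi(t_k)\to\infty$. \qed

\section{Further comments and open issues}\label{s6}

\subsection{Smoother data}
The errors of size $\ka^{-2}$ in Proposition \ref{flux} limit our results to the rate $t^{-1/2}$. Going further would require conservation laws of higher order and more accurate normal forms.

\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{Is $E(t)=O(t^{-s/2})$ for data in $H^s\times H^s$ with $[v_0]=0$ when $s>1$?}

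\subsection{Other nonlinearities}
The integrability of the cubic Schr\"odinger equation plays no role above. That of KdV is used in Lemmas \ref{leq} and \ref{lH}, where it excludes any transfer of energy to high frequencies by the long wave alone.

\medskip
\noindent\textbf{Question $\mathcal B$:} \emph{If KdV is replaced by a non-integrable generalized KdV equation, can part of the energy escape to high frequencies and never be dissipated?}

\appendix
\section{Propagation estimates}\label{appA}

Both lemmas say that, on average in time, $b$ may be replaced by its mean. They are quantitative versions of the commutator arguments of \cite{La,LRZ}, which in turn go back to Kato's smoothing identity. Fix a real $\phi\in C^\infty(\T)$ with $\phi'=b-\gamma$.

\begin{lemma}\label{aver}
Let $y(x,t)$ be smooth and real with $[y]=0$, and put
\[
\mathcal A(y)=-\big(b(u-z),\px^{-3}y\big)-\tfrac13\big[\phi\,\px^{-1}z\,\px^{-1}y\big].
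\]
Then $|\mathcal A(y)|\lesssim\delta\|y\|_{H^{-1}}$, and
\[
\Big|(bu,y)-\gamma(z,y)-\ddt\mathcal A(y)\Big|\lesssim\mathcal R:=(\delta+\nu)\|y\|_{H^{-1}}+\min\big(\delta\|Ly\|_{H^{-2}},\,\ell\|Ly\|_{H^{-1}}\big).
\]
\end{lemma}

\begin{proof}
The first bound is clear. By \eqref{sys2} and \eqref{z}, the third derivatives of $z$ cancel in
\[
\partial_t(u-z)=iu''+(4\ka_0^2+\mu)z'+N_0'-Lz-bu-i\beta|u|^2u .
\]
Hence $\|\partial_t(u-z)\|_{H^{-2}}\lesssim\delta+\nu$. Also $\partial_t\px^{-3}y=-y-\mu\px^{-2}y+\px^{-3}Ly$. It follows that
\[
-\ddt\big(b(u-z),\px^{-3}y\big)=(b(u-z),y)+O(\mathcal R).
\]
For $f=\px^{-1}z$ and $g=\px^{-1}y$, the identity $f'''g+fg'''=(fg)'''-3(f'g')'$ gives
\[
\ddt[\phi fg]=-3[(b-\gamma)zy]+[(\phi'''+\mu\phi')fg]+[\phi g\,Lf]+[\phi f\,Lg].
\]
The second and third terms on the right are $O(\delta\|y\|_{H^{-1}})$. The last one is bounded by a constant times $\|f\|_{H^1}\|Lg\|_{H^{-1}}$, and also by a constant times $\|f\|\|Lg\|$. So it is $O(\mathcal R)$. Combining the two identities proves the lemma.
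\end{proof}

\begin{lemma}\label{mor}
Let $w(x,t)$ be any smooth function, and let $|w|_*=\|w\|^{1/2}\|w\|_{H^{-1}}^{1/2}$. For every compact interval $I$,
\[
\gamma\int_I\|w\|^2\le\int_I\|aw\|^2+C\sup_I\|w\|\,|w|_*+C\int_I\big(\|w\|+\|Pw\|_{L^1}\big)|w|_* ,
\]
where $C$ depends only on $a$.
\end{lemma}

\begin{proof}
Let $\zeta=\px^{-1}w$ and $f=P\zeta=\px^{-1}Pw$. Then $\|\zeta\|_{L^\infty}+|[w]|\le C|w|_*$ and $\|f\|_{L^1}+\|f'\|_{L^1}\le C\|Pw\|_{L^1}$. The momentum identity is
\[
\ddt\operatorname{Im}[\phi\bar\zeta\zeta']=2[\phi'|\zeta'|^2]-\tfrac12[\phi'''|\zeta|^2]+\operatorname{Im}\big[\phi\bar\zeta f'-(\phi\bar f)'\zeta\big].
\]
Since $\zeta'=w-[w]$, the quantity $[\phi'|\zeta'|^2]$ differs from $\|aw\|^2-\gamma\|w\|^2$ by at most $C\|w\||w|_*$. It remains to integrate over $I$.
\end{proof}

\section{Unique continuation}\label{appB}

Let $\omega\subset\T$ be a nonempty open set. For the nonlinear system we use the following known result.

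\begin{proposition}[{\cite[Corollary B.4]{CP}}]\label{ucp}
Let $I=[0,1]$, and let $(u,v)\in X^{0,1/2}(I)\times Y^{0,1/2}(I)$ solve \eqref{sys2} with $b=0$. If $u=0$ and $v=c$ on $\omega\times(0,1)$ for a constant $c$, then $u=0$ and $v=c$ on $\T\times(0,T)$ for some $T>0$.
\end{proposition}

The displayed statement in \cite{CP} has a misprinted sign in front of $\operatorname{Re}(\px u)$. The result is proved and applied there with the sign of \eqref{sys}. For the linear system we need lower regularity, but we may use all positive times.

\begin{proposition}\label{ucl}
Let $u,v\in C(\R_+;H^{-3})$, with $v$ real and $[v]=0$, solve $Pu=v'$ and $Lv=\operatorname{Re}u'$. If $u=0$ on $\omega\times\R_+$, then $u=v=0$.
\end{proposition}

\begin{proof}
The $n$-th Fourier coefficient of $U=(\operatorname{Re}u,\operatorname{Im}u,v)$ evolves under the skew-Hermitian matrix
\[
\begin{pmatrix}0&n^2&in\\-n^2&0&0\\in&0&i\lambda_n\end{pmatrix},
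\]
whose eigenvalues $i\lambda$ satisfy $(\lambda^2-n^4)(\lambda-\lambda_n)=n^2\lambda$. For fixed $\lambda$ this is an equation of degree seven in $n$. Hence $U(t)=\sum_\lambda e^{i\lambda t}U_\lambda$, where each $U_\lambda$ is a trigonometric polynomial and the series converges in $H^{-3}$ uniformly in $t$. Since $U_\lambda=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\lambda t}U(t)\,dt$, the first two components of $U_\lambda$ vanish on $\omega$, and therefore everywhere. Thus $u=0$. Then $v'=0$, and $v=0$.
\end{proof}

\end{document}
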